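# Weighted and Augmented Cut Type Inequalities for Nonconvex Quadratic Programming Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This article concerns cutting planes for the problem

$$(1.1)\qquad (P)\left|\begin{array}{ll}\text{Minimize} & x^TQx+c^Tx\\ \text{Subject to} & 0\le x_i\le 1,\ i\in N=\{1,\ldots,n\},\end{array}\right.$$

in which the symmetric matrix $Q$ may be indefinite. Giving each product $x_ix_j$ its own variable turns $(P)$ into linear optimization over $QP^C=conv\{QP\}$, where

$$(1.2)\qquad QP=\{(x,y)\mid x\in[0,1]^n,\ y_{ij}=x_ix_j\ \ (1\le i\le j\le n)\}.$$

The zero-one counterpart of $QP^C$, which has no variables $y_{ii}$, is Padberg's Boolean quadric polytope (BQP) [11].

The main theorem of Yajima and Fujie [13, Theorem 3.4] states that, for disjoint $S,T\subseteq N$ and an integer $\alpha$, the *cut type inequality*

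$$(1.3)\qquad E_S(y)+E_T(y)-E_{S,T}(y)-\alpha V_S(x)+(\alpha+1)V_T(x)+\frac{\alpha(\alpha+1)}2\ge0$$

is valid for $QP$. Here $V_S(x)=\sum_{i\in S}x_i$, while $E_S(y)$ and $E_{S,T}(y)$ are the sums of the $y_{ij}$, $i<j$, inside $S$ and between $S$ and $T$. The case $T=\emptyset$ is the *clique type inequality*. Up to a factor of two, (1.3) is the case $v\in\{0,\pm1\}^n$ of the inequality of Boros and Hammer [3], which is the linearization of

$$(1.4)\qquad (v^Tx-\alpha)(v^Tx-\alpha-1)+\sum_{i\in N}v_i^2\,x_i(1-x_i)\ge0,\qquad v\in Z^n,\ \alpha\in Z.$$

Burer and Letchford [4] later proved that every valid inequality of BQP is valid for $QP$, and determined which facets of BQP remain facets of $QP^C$. Their result accounts for all valid inequalities without the variables $y_{ii}$, including (1.4) and the Eigen-CG inequalities of Dey et al. [5].

Less is known about inequalities which do contain the $y_{ii}$. Anstreicher and Burer [1] give semidefinite representations of $QP^C$ for $n\le3$. From these, Anstreicher and Puges [2] derive extended triangle inequalities and conic strengthenings, all in three variables. Dey and Khajavirad [6] and Khajavirad [9] give exact extended formulations under sparsity assumptions. Zhang and Wang [14] show that, for $n\ge4$, the semidefinite constraint with any finite family of linear cuts leaves a gap, even for submodular objectives.

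We strengthen the theorem of Yajima and Fujie by means of the variables $y_{ii}$, in every dimension. Our results are the following.

1. In (1.4), the coefficient $v_i^2$ can be lowered to $|v_i|$:

$$(1.5)\qquad (v^Tx-\alpha)(v^Tx-\alpha-1)+\sum_{i\in N}|v_i|\,x_i(1-x_i)\ge0.$$

   This is one member of a family which carries a further univariate quadratic for each variable (Theorem 3.4).

2. If (1.4) defines a facet of BQP and $v$ has at least two nonzero entries, then (1.5) is its unique strongest extension to the box, and it is an extreme valid inequality (Theorem 3.5).

3. Let $S\cup T=N$. The family contains *every* valid inequality which has the same off-diagonal coefficients as (1.3) and whose coefficients of $y_{ii}$ are at most $1/2$ (Theorem 3.7). For arbitrary coefficients of $y_{ii}$, we give a necessary and sufficient condition for validity in terms of functions of one variable (Theorem 3.6).

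4. For $n\ge4$, the family is not implied by the semidefinite constraint, all inequalities of BQP and all valid inequalities in fewer than $n$ variables together (Theorem 4.9). For $n=6,10,14,\ldots$, there is an instance on which these constraints, even with all sum of squares certificates of degree $(n+2)/4$, close only the fraction $2/(n-2)$ of the semidefinite gap. One inequality (1.5) closes all of it (Theorem 4.10).

Section 2 fixes the notation and collects two tools. Section 3 derives the inequalities and proves the optimality and completeness results. Section 4 explains how to choose the parameters of a cut and compares the resulting lower bounds with earlier ones.

## 2 Basic Results and Notation

By a *quadratic* we mean a real polynomial of degree at most two. It is *multilinear* if it has no term $x_i^2$. For a quadratic $g$, we write $[g](x,y)$ for the affine function obtained by substituting $y_{ij}$ for $x_ix_j$. Thus $[g]\ge0$ is valid for $QP$ exactly when $g$ belongs to the cone $\mathcal P$ of quadratics which are nonnegative on $[0,1]^n$. The multilinear members of $\mathcal P$ correspond to the valid inequalities of BQP, since a multilinear function attains its minimum over the box at a vertex.

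As in [13], $QP^{SDP}$ is the set defined by $[\ell^2]\ge0$ for all affine $\ell$, together with the linearized pairwise products of the constraints $x_i\ge0$ and $1-x_i\ge0$.

Put $\delta(t)=t(1-t)$. For a nonzero $v\in Z^n$ and $\alpha\in Z$, let $z=v^Tx-\alpha$ and

$$(2.6)\qquad H_{v,\alpha}=z(z-1)+\sum_{i\in N}v_i^2\delta(x_i),\qquad L_{v,\alpha}=z(z-1)+\sum_{i\in N}|v_i|\delta(x_i).$$

The polynomial $H_{v,\alpha}$ is multilinear. Its *roots* are the zero-one vectors with $z\in\{0,1\}$.

The substitution of $1-x_i$ for $x_i$, known as *switching*, preserves $\mathcal P$ and $\delta(x_i)$. Let $\tilde x_i=x_i$ if $v_i\ge0$, and $\tilde x_i=1-x_i$ otherwise. We put

$$(2.7)\qquad W=\sum_{i\in N}|v_i|,\qquad k=\alpha+\sum_{i:\,v_i<0}|v_i|,\qquad\text{so that}\quad z=\sum_{i\in N}|v_i|\tilde x_i-k.$$

A system $(a,b,w_1,\ldots,w_n)$ of two numbers $a,b\in[0,1]$ and $n$ univariate quadratics is *admissible* if

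$$(2.8)\qquad w_i\ge0\ \text{on }[0,1],\qquad w_i(0)\ge a,\qquad w_i(1)\ge b,\qquad w_i''\le2\qquad(i\in N).$$

The zero system is admissible.

Our first tool is the argument of [13, Lemma 2.2], applied to arbitrary concave quadratics.

**Lemma 2.1** *Let $\psi_i$, $i\in S$, be concave univariate quadratics. For each $x\in[0,1]^S$ there is $x'\in[0,1]^S$, with at most one fractional component, such that $V_S(x')=V_S(x)$ and $\sum_{i\in S}\psi_i(x_i')\le\sum_{i\in S}\psi_i(x_i)$.*

**Proof** The sum is concave, so its minimum over the polytope $\{x'\in[0,1]^S\mid V_S(x')=V_S(x)\}$ is attained at a vertex. A point with two fractional components is not a vertex, because they can be moved in opposite directions. □

The second tool is needed only for Theorem 4.10. For real $r$, define a linear functional $\Gamma_r$ on polynomials in $x_1,\ldots,x_m$ by reducing modulo $x_i^2=x_i$ and setting

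$$\Gamma_r\Big(\prod_{i\in I}x_i\Big)=\prod_{j=0}^{|I|-1}\frac{r-j}{m-j}.$$

For $m\ge2$, direct calculation gives

$$(2.9)\qquad \Gamma_r(1)=1,\qquad\Gamma_r\Big(\sum_i x_i\Big)=r,\qquad\Gamma_r\Big(\big(\sum_i x_i\big)^2\Big)=r^2.$$

**Theorem 2.2 (Grigoriev)** *Let $h$ be an integer with $0\le h\le(m-3)/2$, and let $h<r<m-h$. Then $\Gamma_r(p^2)\ge0$ for every polynomial $p$ of degree at most $h+1$.*

**Proof** See [8] or [10, Appendix C]. □

## 3 Cutting Planes

We begin with the case in which all weights equal one.

**Theorem 3.3 (Augmented Clique Type Inequality)** *For any integer $k$ and any admissible system, $[F]\ge0$ is valid for $QP$, where*

$$(3.10)\qquad F(x)=(V_N(x)-k)(V_N(x)-k-1)+\sum_{i\in N}\{\delta(x_i)+w_i(x_i)\}-kb-(n-1-k)a.$$

**Proof** Each $\delta+w_i$ is concave. By Lemma 2.1, it suffices to prove $F(x)\ge0$ when one component is $x_i=r\in[0,1]$ and all the others are zero or one. Let $k+j$ be the number of ones among those others. Since $(j+r)(j+r-1)+\delta(r)=j(j-1+2r)$, conditions (2.8) give

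$$F(x)\ge j(j-1+2r+b-a)+w_i(r).$$

The factor $j-1+2r+b-a$ is nonnegative for $j\ge2$ and nonpositive for $j\le-2$. As $w_i(r)\ge0$, only $j=\pm1$ remains.

Concavity of $\delta+w_i$ gives $w_i(r)\ge(1-r)a+rb-r(1-r)$. Hence, for $j=1$,

$$F(x)\ge r(1-a)+b(1+r)+r^2\ge0,$$

and for $j=-1$,

$$F(x)\ge(1-r)(2-b-r)+a(2-r)\ge0.\qquad\square$$

Signs and weights can now be introduced.

**Theorem 3.4 (Weighted and Augmented Cut Type Inequality)** *Let $v\in Z^n$ be nonzero, let $\alpha\in Z$, and define $W$ and $k$ by (2.7). For any admissible system, the inequality*

$$(3.11)\qquad \Big[L_{v,\alpha}+\sum_{i\in N}|v_i|\,w_i(\tilde x_i)\Big](x,y)\ \ge\ kb+(W-1-k)a$$

*is valid for $QP$. In particular, $[L_{v,\alpha}]\ge0$ is valid for $QP$.*

**Proof** Given $x\in[0,1]^n$, form the vector in $[0,1]^W$ which lists each $\tilde x_i$ exactly $|v_i|$ times. Assign $w_i$ to every copy of $\tilde x_i$, and apply Theorem 3.3 in dimension $W$. □

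The theorem of Yajima and Fujie is the case of the zero system and $v\in\{0,\pm1\}^n$. Identifying copies of a variable is the collapsing operation familiar from cut polytopes [7]. In the zero-one setting it only returns (1.4). On the box, the product of two copies is $y_{ii}$ rather than $x_i$, and we gain the difference

$$[H_{v,\alpha}]-[L_{v,\alpha}]=\sum_{i\in N}(v_i^2-|v_i|)(x_i-y_{ii}).$$

For example, $v=(2,-1,-1)$ and $\alpha=-1$ give

$$\tfrac12[L_{v,\alpha}]=2x_1+y_{11}-2y_{12}-2y_{13}+y_{23}\ge0,$$

which is the first extended triangle inequality of Anstreicher and Puges [2]. Also, $j^{-2}L_{jv,j\alpha}\to(v^Tx-\alpha)^2$ as $j\to\infty$. Hence the inequalities (1.5), unlike (1.4), imply the semidefinite constraint.

The next theorem shows that the coefficients $|v_i|$ are best possible for facets of BQP.

**Theorem 3.5** *Suppose that $v$ has at least two nonzero entries and that $[H_{v,\alpha}]\ge0$ defines a facet of BQP. Then the members of $\mathcal P$ which vanish at all roots of $H_{v,\alpha}$ are exactly*

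$$(3.12)\qquad \lambda L_{v,\alpha}+\sum_{i\in N}\mu_i\delta(x_i),\qquad\lambda,\mu_1,\ldots,\mu_n\ge0.$$

*Consequently, $L_{v,\alpha}$ spans an extreme ray of $\mathcal P$, and $z(z-1)+\sum_ie_i\delta(x_i)$ belongs to $\mathcal P$ if and only if $e_i\ge|v_i|$ for all $i$.*

**Proof** The polynomials (3.12) vanish at the roots, and they lie in $\mathcal P$ by Theorem 3.4.

For the converse, switch so that $v\ge0$. Since BQP is full dimensional, every multilinear quadratic which vanishes at the roots is a multiple of $H_{v,\alpha}$. Thus any $g\in\mathcal P$ which vanishes at the roots has the form

$$g=\lambda z(z-1)+\sum_{i\in N}e_i\delta(x_i).$$

Evaluation at a zero-one vector which is not a root gives $\lambda\ge0$. We must show that $e_i\ge\lambda v_i$.

If $v_i=0$, then $g=e_i\delta(x_i)$ on the edge in direction $i$ through any root, so $e_i\ge0$.

Let $v_i>0$. We claim that some root $u$ has $(z(u),u_i)=(0,0)$ or $(1,1)$. Otherwise the nonzero affine function $z+x_i-1$ vanishes at all roots, and is therefore a multiple of $H_{v,\alpha}$. This is impossible, because $H_{v,\alpha}$ has a nonzero cross term. At distance $t$ from such a root along the edge in direction $i$, we have

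$$0\le g=\lambda v_it(v_it-1)+e_it(1-t).$$

Dividing by $t$ and letting $t\downarrow0$ gives $e_i\ge\lambda v_i$.

Finally, the set (3.12) is a face of $\mathcal P$, and its $n+1$ generators are linearly independent. Both remaining assertions follow. □

Such facets exist with arbitrarily large weights. Take $v=(1,\ldots,1,M)$ and $1\le M\le\alpha\le n-3$. On $x_n=0$, the inequality is a facet defining clique inequality [11]. After subtracting a multiple of $H_{v,\alpha}$, a multilinear quadratic which vanishes at the roots therefore equals $x_n\ell(x_1,\ldots,x_{n-1})$ with $\ell$ affine. This $\ell$ vanishes at all zero-one vectors with $\alpha-M$ or $\alpha-M+1$ ones, so it is zero.

We now determine all valid inequalities whose off-diagonal part is that of (1.3), with $S\cup T=N$. After switching $T$ and multiplying by two, they correspond to the members of $\mathcal P$ of the form

$$(3.13)\qquad f(x)=V_N(x)^2+\sum_{i\in N}f_i(x_i),$$

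where the $f_i$ are univariate quadratics. Let $A=\{i\mid f_i\text{ is concave}\}$ and $B=N\setminus A$. Thus $i\in A$ means that the coefficient of $x_i^2$ in $f$ is at most one.

**Theorem 3.6** *The quadratic (3.13) belongs to $\mathcal P$ if and only if there are an integer $k$ and real numbers $\lambda$ and $\mu_i$ $(i\in A)$ for which the functions*

$$\psi_i(t)=f_i(t)-\lambda t-\mu_i\qquad(i\in A),$$

$$G(t)=\lambda(k+t)+\sum_{i\in A}\mu_i+\min_{x_B\in[0,1]^B}\Big\{(k+t+V_B(x))^2+\sum_{i\in B}f_i(x_i)\Big\}$$

*satisfy*

$$(3.14)\qquad G(t)\ge0\quad(t\in R\setminus(0,1)),\qquad\psi_i(t)\ge\max\{0,-G(t)\}\quad(t\in[0,1],\ i\in A).$$

*If $f\in\mathcal P$ and $A\ne\emptyset$, they can be chosen so that $0\le k\le|A|-1$ and $G$ attains its minimum over $R$ in $[0,1]$.*

**Proof** For any choice of the parameters,

$$(3.15)\qquad \min_{x_B\in[0,1]^B}f(x)=G(V_A(x)-k)+\sum_{i\in A}\psi_i(x_i).$$

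Assume (3.14). By Lemma 2.1, it suffices to show that (3.15) is nonnegative when $x_A$ has at most one fractional component. Put $t=V_A(x)-k$. If $t\notin(0,1)$, every term is nonnegative. Otherwise the fractional component is $x_i=t$, so $G(t)+\psi_i(x_i)\ge0$, and the other terms are nonnegative.

Conversely, let $f\in\mathcal P$. For $i\in A$, replace $f_i(t)$ by its chord $f_i(0)+\gamma_it$, where $\gamma_i=f_i(1)-f_i(0)$. This produces a convex quadratic $\bar f$. Let $x^*$ minimize $\bar f$ over the box. By Lemma 2.1, we may assume that $x_A^*$ has at most one fractional component. Set

$$\lambda=-2V_N(x^*),\qquad\mu_i=f_i(0)+(\gamma_i-\lambda)x_i^*.$$

Choose an integer $k$ with $t^*=V_A(x^*)-k\in[0,1]$, taking $0\le k\le|A|-1$ if $A\ne\emptyset$.

The chord of $\psi_i$ is $(\gamma_i-\lambda)(t-x_i^*)$. It is nonnegative on $[0,1]$, since $\gamma_i-\lambda$ is the $i$th partial derivative of $\bar f$ at its minimizer. By concavity, $\psi_i\ge0$ on $[0,1]$. If $x_i^*\in\{0,1\}$, then $\psi_i(x_i^*)=0$. If $x_i^*$ is fractional, then $\gamma_i=\lambda$ and $\psi_i(0)=\psi_i(1)=0$.

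Next, consider the convex function

$$(t,x_B)\mapsto\lambda(k+t)+(k+t+V_B(x))^2+\sum_{i\in B}f_i(x_i).$$

At $(t^*,x_B^*)$ its derivative in $t$ is zero, and its other partial derivatives are those of $\bar f$ at $x^*$. So this point minimizes it over $R\times[0,1]^B$. Hence $G$ is convex and has a global minimum at $t^*$.

If $x_A^*$ has no fractional component, then (3.15) gives $G(t^*)\ge0$, and (3.14) follows.

Otherwise let $x_j^*$ be the fractional component. Given $i\in A$ and $t\in[0,1]$, modify $x_A^*$ by setting $x_i=t$ and, when $i\ne j$, also $x_j=x_i^*$. Then $V_A(x)=k+t$, and (3.15) becomes $G(t)+\psi_i(t)\ge0$. Taking $i=j$ gives $G(0),G(1)\ge0$. Since $G$ is convex with a minimum in $(0,1)$, it is nonnegative outside this interval. □

When $B$ is empty, this criterion leads back to Theorem 3.3.

**Theorem 3.7 (Completeness)** *Let $f$ be a quadratic in which every $x_ix_j$, $i<j$, has coefficient $2$ and every $x_i^2$ has coefficient at most $1$. Then $[f]\ge0$ is valid for $QP$ if and only if $f$ equals (3.10) for some admissible system and some $k\in\{0,\ldots,n-1\}$.*

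**Proof** Sufficiency is Theorem 3.3. For necessity, apply Theorem 3.6 with $A=N$. Then $G(t)=(t-t^*)^2+G(t^*)$ with $t^*\in[0,1]$.

If $G(t^*)>0$, decrease $\mu_1$ by $G(t^*)$. This increases $\psi_1$ and leaves $G$ nonnegative, so (3.14) still holds. We may therefore assume $G(t^*)\le0$. Then $a=G(0)$ and $b=G(1)$ lie in $[0,1]$, and

$$G(t)=t(t-1)+a(1-t)+bt.$$

By (3.14) and the concavity of $\psi_i$, the quadratics $w_i=G+\psi_i$ satisfy (2.8). Substituting $\delta(t)+w_i(t)=\psi_i(t)+a(1-t)+bt$ into (3.10) gives

$$F(x)=G(V_N(x)-k)+\sum_{i\in N}\psi_i(x_i)=f(x).\qquad\square$$

The clique type inequalities give the best lower bound on $E_N(y)$ in terms of $x$ alone; see [12]. Theorem 3.7 yields a corresponding statement when lower bounds on the $y_{ii}$ are also prescribed.

**Corollary 3.8** *Let $(\bar x,\bar y)$ satisfy $0\le\bar x_i\le1$ and $\bar y_{ii}\le\bar x_i$ for all $i$. It satisfies all inequalities of Theorem 3.3 if and only if there is $(\bar x,y)\in QP^C$ with*

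$$(3.16)\qquad y_{ii}\ge\bar y_{ii}\quad(i\in N),\qquad[V_N^2](\bar x,y)\le[V_N^2](\bar x,\bar y).$$

*If, in addition, a clique type inequality with $S=N$ is tight at $(\bar x,\bar y)$, then any such $y$ has $y_{ii}=\bar y_{ii}$ for all $i$ and $E_N(y)=E_N(\bar y)$.*

**Proof** Each $F$ in (3.10) is $V_N^2$ plus a separable concave quadratic. Hence (3.16) gives $[F](\bar x,\bar y)\ge[F](\bar x,y)\ge0$.

Conversely, consider the set of all $(x,\eta,\tau)$ such that $\eta_i\le y_{ii}$ and $\tau\ge[V_N^2](x,y)$ for some $(x,y)\in QP^C$. It is closed and convex, because $QP^C$ is compact and convex. Any linear inequality valid for it has the form

$$\rho\tau+\sum_{i\in N}(d_i\eta_i+\gamma_ix_i)+\gamma_0\ge0,\qquad\rho\ge0,\quad d_i\le0.$$

We check it at $x=\bar x$, $\eta_i=\bar y_{ii}$, $\tau=[V_N^2](\bar x,\bar y)$. If $\rho>0$, it holds by Theorem 3.7. If $\rho=0$, its left side is at least $\sum_i(d_i+\gamma_i)\bar x_i+\gamma_0$. This affine function of $\bar x$ is nonnegative at the vertices of the box, and hence on the box. So the point belongs to the set, which is (3.16).

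Finally, twice the slack of a clique type inequality is $[V_N^2]-\sum_iy_{ii}$ plus an affine function of $x$. If the slack is zero at $(\bar x,\bar y)$, a strict inequality in (3.16) would make it negative at $(\bar x,y)\in QP^C$. □

We do not claim that (3.11) is complete when some $|v_i|\ge2$. For unit weights and $B\ne\emptyset$, our description is the less explicit one of Theorem 3.6.

## 4 Algorithms and Bounds

Section 4.1 shows how to find the best admissible system for a given point. Section 4.2 proves that the resulting cuts are not consequences of the relaxations defined there. The comparison is theoretical, and no numerical experiments are reported.

### 4.1 Generating Cutting Planes

Fix $v$ and $\alpha$, and let $(x,y)$ satisfy $0\le x_i\le1$ and $y_{ii}\le x_i$. Write

$$w_i(t)=p_i(1-t)+q_it-\kappa_it(1-t).$$

The condition $w_i''\le2$ means $\kappa_i\le1$. For $p_i,q_i\ge0$, the function $w_i$ is nonnegative on $[0,1]$ exactly when

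$$\kappa_i\le\inf_{0<t<1}\Big\{\frac{p_i}t+\frac{q_i}{1-t}\Big\}=(\sqrt{p_i}+\sqrt{q_i})^2.$$

Lowering a value $p_i>1$ or $q_i>1$ to one, or raising a negative $\kappa_i$ to zero, preserves admissibility and does not increase the slack of (3.11). The least slack is therefore $[L_{v,\alpha}](x,y)$ plus the optimal value of

$$(4.17)\quad\left|\begin{array}{ll}\text{Minimize}&\displaystyle\sum_{i\in N}|v_i|\{p_i(1-\tilde x_i)+q_i\tilde x_i-\kappa_i(x_i-y_{ii})\}-kb-(W-1-k)a\\[2mm] \text{Subject to}&0\le a\le p_i\le1,\quad0\le b\le q_i\le1,\quad0\le\kappa_i\le1,\\ &\kappa_i\le p_i+q_i+2h_i,\quad h_i^2\le p_iq_i\qquad(i\in N).\end{array}\right.$$

This is a second-order cone program with $n$ cones of dimension three.

Procedure **AUG**

*For each candidate $(v,\alpha)$, solve (4.17). If its optimal value is less than $-[L_{v,\alpha}](x,y)$, add the inequality (3.11) given by an optimal solution.*

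Candidates can be supplied, for instance, by the heuristics of [13]. The procedure is exact for each candidate, but it does not search over $v$.

### 4.2 Comparison of Lower Bounds

Let $QP^1$ be the set of $(x,y)$ satisfying $[g]\ge0$ for all $g$ of the following kinds:

- sums of squares of affine functions;
- multilinear members of $\mathcal P$;
- members of $\mathcal P$ which omit at least one variable.

For $n\ge4$, the points of $QP^1$ lie in $QP^{SDP}$ and satisfy all inequalities of BQP. They also satisfy the exact convex hull constraints on every $n-1$ variables, and hence everything that follows from the constraints of [2].

Unit weights already give new cuts for each $k$ in the range $1\le k\le n-2$, which is the range in which (1.3) defines a facet of BQP [11].

**Theorem 4.9** *Let $n\ge4$, let $v\in\{\pm1\}^n$, and let $\alpha$ be such that $1\le k\le n-2$ in (2.7). Then some inequality (3.11) with this $v$ and $\alpha$ is violated by a point of $QP^1$.*

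**Proof** Since $QP^1$ is invariant under switching, we may take $v=(1,\ldots,1)$. Switching all variables replaces $k$ by $n-1-k$, exchanges $a$ and $b$, and replaces $w_i(t)$ by $w_i(1-t)$. So we may also assume $k\le n-3$.

Take $a=b=1/16$, $w_1(t)=w_2(t)=(t-\frac14)^2$, and $w_i(t)=\frac14(t-\frac12)^2$ for $i\ge3$. This system is admissible. With $z=V_N(x)-k$, it gives

$$F=z(z-1)+\frac1{16}+\frac{x_1+x_2}2+\frac34\sum_{i\ge3}\delta(x_i).$$

Define

$$\ell=\frac14-x_1-x_2-\frac12\Big(\sum_{i\ge3}x_i-k\Big).$$

Let $u$ be a zero-one vector with $k$ ones and $u_1=u_2=u_3=0$. Obtain $u'$ from $u$ by setting the third component to one. For each $i$, select the edge of the box in direction $i$ which passes through $u$ if $u_i=0$, and through $u'$ if $u_i=1$. On the $i$th edge we have $z=x_i$ and $F=\ell^2$. Moreover, $\ell$ has exactly one zero $\xi^i$ on this edge, and it lies in the relative interior.

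Suppose that $g\in\mathcal P$ vanishes at all $\xi^i$. On each selected edge it has a double zero, so it is a multiple of $\ell^2$ there. The multiples coincide, because each edge contains $u$ or $u'$, the third contains both, and $\ell(u)=-\ell(u')=1/4$. If $g$ lacks some term $x_i^2$, the common multiple must be zero.

In the same way, an affine function which vanishes at all $\xi^i$ equals one fixed multiple of $\ell$ on the selected edges. These edges affinely span $R^n$, so it equals that multiple everywhere.

Let $\mathcal K$ be the convex cone generated by the three kinds of polynomials defining $QP^1$, and suppose $F\in\mathcal K$. Every summand of $F$ then vanishes at all $\xi^i$. By the preceding paragraphs, the summands of the second and third kinds vanish on the selected edges, and the squares add up to $\ell^2$. Hence $F-\ell^2\in\mathcal P$. But at a zero-one vector with $x_1=x_2=1$ and $k-1$ further ones,

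$$F-\ell^2=\frac{17}{16}-\frac{25}{16}<0.$$

Thus $F\notin\mathcal K$.

The cone $\mathcal K$ is a sum of $n+2$ closed convex subcones of $\mathcal P$. It is closed, since along a convergent sequence the nonnegative summands stay bounded on the box. So there is a linear functional $\Lambda$ on quadratics with $\Lambda\ge0$ on $\mathcal K$ and $\Lambda(F)<0$. After adding a small positive multiple of evaluation at the origin and rescaling, we may assume $\Lambda(1)=1$. The point with components $\Lambda(x_i)$ and $\Lambda(x_ix_j)$ lies in $QP^1$ and violates $[F]\ge0$. □

With weights we can measure the gain exactly, against a still stronger relaxation. Let $QP^{SOS}_d$ be the set of $(x,y)$ satisfying $[g]\ge0$ for every quadratic $g$ which is a sum of polynomials of degree at most $d$ of the form

$$(4.18)\qquad p(x)^2\prod_{i\in I}x_i\prod_{j\in J}(1-x_j),\qquad I,J\subseteq N.$$

These include the reformulation-linearization and sum of squares certificates of degree $d$. For $d\ge2$ we have $QP^{SOS}_d\subseteq QP^{SDP}$.

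**Theorem 4.10** *Let $M\ge2$ be even. Put $n=2M+2$, $d=M/2+1$, $v=(1,\ldots,1,M)$, $\alpha=3M/2$ and $L=L_{v,\alpha}$. Then*

$$\min_{QP^{SDP}}[L]=-\frac14,\qquad\min_{QP^1\cap QP^{SOS}_d}[L]=-\frac14+\frac1{4M},\qquad\min_{QP^C}[L]=0.$$

**Proof** The last equality follows from Theorem 3.4, because $L$ vanishes at a zero-one vector with $x_n=0$ and $\alpha$ ones.

On $QP^{SDP}$ we have $[z(z-1)]\ge-1/4$ and $[\delta(x_i)]\ge0$, so $[L]\ge-1/4$. The identity

$$L=\frac1MH_{v,\alpha}+\Big(1-\frac1M\Big)\Big\{z(z-1)+\sum_{i<n}\delta(x_i)\Big\}$$

shows that $[L]\ge-\frac14(1-\frac1M)$ on $QP^1$. It remains to attain these two bounds.

Put $m=2M+1$ and

$$s=x_n-\frac12,\qquad U=\sum_{i\le m}x_i-\frac m2,\qquad\zeta=U+Ms=z-\frac12.$$

For $\theta\in\{0,\frac12,1\}$, define

$$\Lambda_\theta(g)=\Gamma_r\big(g(x_1,\ldots,x_m,\theta)\big),\qquad r=\frac m2-M\Big(\theta-\frac12\Big).$$

In all three cases $M/2<r<m-M/2$, so Theorem 2.2 applies with $h=M/2$. After $x_n$ is fixed at $\theta$, a polynomial (4.18) of degree at most $d$ becomes a nonnegative multiple of some $p^2\pi$. Here $\pi$ is a product of factors $x_i$ and $1-x_j$, and $\deg(p\pi)\le d$. On zero-one vectors, $p^2\pi=(p\pi)^2$. Hence $\Lambda_\theta$ is nonnegative on these polynomials, and its first and second moments form a point of $QP^{SOS}_d$.

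By (2.9), $\Lambda_\theta(\zeta)=\Lambda_\theta(\zeta^2)=0$. In particular $\Lambda_0(L)=-1/4$, which proves the first equality.

Now let

$$\Lambda=\frac{1-\epsilon}2(\Lambda_0+\Lambda_1)+\epsilon\Lambda_{1/2},\qquad\epsilon=\frac1{M^2},$$

and let $(\bar x,\bar y)\in QP^{SOS}_d$ be the corresponding point. It is symmetric in the first $m$ indices, it has $\bar y_{ii}=\bar x_i$ for $i\le m$, and

$$(4.19)\qquad\Lambda(s)=\Lambda(\zeta)=\Lambda(s\zeta)=\Lambda(\zeta^2)=0,\qquad\Lambda(s^2)=\frac{1-\epsilon}4.$$

Therefore $\Lambda(L)=-1/4+M\epsilon/4=-1/4+1/(4M)$.

We show that $(\bar x,\bar y)\in QP^1$. The semidefinite constraint holds because $d\ge2$. For the other constraints we use the following observation. A point which is symmetric in all indices except $n$, and has $y_{ii}=x_i$ for those indices, is determined by the first and second moments of $x_n$ and of the sum of the other variables.

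*The inequalities of BQP.* Replace $\bar y_{nn}$ by $\bar x_n$, which does not affect these inequalities. The second moments in (4.19) become

$$[s^2]=\frac14,\qquad[s\zeta]=\frac1{4M},\qquad[\zeta^2]=\frac14.$$

Choose random $s,\zeta\in\{\pm\frac12\}$, each with mean zero, which agree with probability $(1+1/M)/2$. Then choose $(x_1,\ldots,x_m)$ uniformly among the zero-one vectors with $m/2+\zeta-Ms$ ones. This number is an integer between $0$ and $m$. The resulting distribution on $\{0,1\}^n$ has the required moments, so $(\bar x,\bar y)$ satisfies all inequalities of BQP.

*Inequalities omitting a variable.* The distribution just constructed also reproduces all components of $(\bar x,\bar y)$ which do not involve the index $n$. By symmetry, it remains to treat the omission of $x_m$. Let

$$\zeta'=\zeta-\Big(x_m-\frac12\Big)=\sum_{i<m}x_i-M+Ms.$$

Symmetry and (4.19) give $\Lambda((x_m-\frac12)\zeta)=\Lambda(U\zeta)/m=0$. Consequently,

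$$\Lambda(\zeta')=0,\qquad\Lambda(\zeta'^2)=\frac14,\qquad\Lambda(s\zeta')=-\frac{\Lambda(sU)}m=\frac{M(1-\epsilon)}{4m}=:\beta,$$

where $0<\beta<1/8$. Choose $(s,\zeta')$ according to the following table, in which the two signs are equally likely.

| $(s,\zeta')$ | $(0,0)$ | $\pm(\frac12,0)$ | $\pm(\frac12,1)$ | $\pm(\frac12,-1)$ |
|---|---|---|---|---|
| total probability | $\epsilon$ | $\frac34-\epsilon$ | $\frac18+\beta$ | $\frac18-\beta$ |

Both means are zero, and the expectations of $s^2$, $s\zeta'$ and $\zeta'^2$ are $(1-\epsilon)/4$, $\beta$ and $1/4$. Choose $(x_1,\ldots,x_{m-1})$ uniformly among the zero-one vectors with $M+\zeta'-Ms$ ones. This number is an integer in $[M/2-1,\,3M/2+1]\subseteq[0,2M]$.

We obtain a distribution on $[0,1]^{n-1}$ which reproduces all components of $(\bar x,\bar y)$ not involving the index $m$. Every valid inequality which omits $x_m$ therefore holds at $(\bar x,\bar y)$. □

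On this instance of $(P)$, all constraints of $QP^1\cap QP^{SOS}_d$ together close the fraction $1/M=2/(n-2)$ of the gap left by $QP^{SDP}$. They include the Boros–Hammer facet with the same $v$ and $\alpha$. Lowering one coefficient of that facet in (1.4), from $M^2$ to $M$, closes the whole gap.
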